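\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Randomized Gradient Methods for Uniformly Convex and Weakly Smooth Problems with a Bounded Pointwise Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal rates for uniformly convex and weakly smooth problems depend on a condition number that compares curvatures at different points.
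We ask how much a randomized gradient method can gain if the curvatures at any single point differ by a factor of at most $\chi$.
Up to logarithmic factors, the dimension-free oracle complexity is the minimum of the Nemirovskii--Nesterov bound and $\chi^{3/5}$.
In particular, no randomized method attains the rate $\chi^{1/2}$ known for quadratics.
The lower bound uses a Euclidean space that indexes the Gaussian variables of which its own elements are functions.
A deterministic method shows that the bound is sharp.
\end{abstract}

\noindent\textbf{Keywords:} gradient methods, uniform convexity, weak smoothness, pointwise condition number, randomized lower bounds

\noindent\textbf{MSC Classification:} 90C25, 90C60, 68Q25, 65K05

\section{Introduction}

We study the cost of solving the composite problem
\begin{equation}\label{model}
\min_{x\in X}\{F(x):=f(x)+g(x)\}
\end{equation}
on a Euclidean space $X$.
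The function $f\colon X\to\R$ is convex and differentiable, and is accessed through an oracle that returns $f(y)$ and $\nabla f(y)$.
The function $g$ is proper, convex, lower semicontinuous, and known.
We suppose that $F$ is coercive and denote a minimizer by $x^*$.
The following terminology is taken from Park~\cite{Park}.

\begin{definition}
Let $1\le q\le2\le p$ and $\mu,L>0$.
On a convex set $K$, the function $f$ is \emph{$(p,\mu)$-uniformly convex} if the first inequality below holds, and \emph{$(q,L)$-weakly smooth} if the second one holds:
\[
\frac\mu p\|x-y\|^p\le f(x)-f(y)-\ip{\nabla f(y)}{x-y}\le\frac Lq\|x-y\|^q,\quad x,y\in K.
\]
\end{definition}

For such functions, the number of oracle calls needed for an $\epsilon$-solution, that is, a point with $F(x)-F(x^*)\le\epsilon$, is
\begin{equation}\label{NN}
\mathcal N=\kappa^{\frac q{3q-2}}\,\epsilon^{-\frac{2(p-q)}{p(3q-2)}},\qquad \kappa=L^{\frac2q}\mu^{-\frac2p},
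\end{equation}
up to a logarithmic factor~\cite{NN,RD,Park}.

The model example in~\cite{Park} is the $s$-Laplacian.
Its energy density $\|x\|^s/s$, $s>1$, has $p=\max\{2,s\}$ and $q=\min\{2,s\}$.
The density has a further property that~\eqref{NN} does not use.
Its curvature vanishes or blows up in all directions at once, and the Hessian eigenvalues at any one point differ by a factor of at most $\max\{s-1,1/(s-1)\}$.
This property can be stated without second derivatives.

\begin{definition}\label{Def:pointwise}
Let $\chi\ge1$.
A convex function $f$ has \emph{pointwise condition number at most $\chi$} on a convex set $K$ if
\begin{equation}\label{four}
f(x+u)+f(x-u)\le f(x+v)+f(x-v)
\end{equation}
whenever the four points belong to $K$ and $\chi\|u\|^2\le\|v\|^2$.
\end{definition}

For $C^2$ functions on open sets, this means that $\lambda_{\max}(\nabla^2f(x))\le\chi\lambda_{\min}(\nabla^2f(x))$ at every $x$; see Lemma~\ref{Lem:four}.
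The class is closed under translations, nonnegative combinations, and pointwise limits.
It contains, for instance, the objectives $\sum_i\|x-c_i\|^s$ of location problems, with $\chi$ independent of the data.
It is known in analysis as the class of convex functions with quasiconformal gradient~\cite{KM}, and it serves as a general notion of uniform ellipticity~\cite{GM}.

The bound~\eqref{NN} is due to Nemirovskii and Nesterov~\cite{NN}.
It is attained by restarting the universal fast gradient method~\cite{Nesterov,RD} and, up to a logarithm, by the momentum method of~\cite{Park}.
Recent work treats unknown growth and smoothness~\cite{JTZ} and improves the constants for weakly smooth problems~\cite{ZG}.
Adaptive methods replace global constants by those met along the trajectory~\cite{MM,Mishkin}, but their bounds still compare different points.
When $g=0$, a bound in terms of $\chi$ alone follows from classical arguments.
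The Kantorovich inequality controls the angle between $\nabla f(x)$ and $x-x^*$, so normalized gradient steps halve a bound on the distance to $x^*$ in $O(\chi)$ calls~\cite{Goffin}.
In the other direction, randomized methods need about $\chi^{1/2}$ calls already on quadratics~\cite{Simchowitz}.
We know of no stronger lower bound for randomized methods.

It is natural to hope that randomization yields $\chi^{1/2}$.
A convex function that varies little along a segment has small curvature in that direction at a random point of the segment.
By~\eqref{four}, its curvature in all other directions is then controlled at that point.
Our main contribution is to show that the hope is nevertheless false: every randomized method needs $\min\{\mathcal N,\chi^{3/5}\}$ calls, up to logarithmic factors.
The oracle is exact, and the queries are not restricted to any linear span.

Randomized lower bounds are usually obtained by rotating a function that reveals one coordinate per query~\cite{WS,CDHS}.
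Our construction is different.
Each query reveals an event of small probability, and an anti-concentration estimate for Gaussian variables supplies curvature in every direction.

Section~\ref{Sec:Main} states the results.
The hard function is constructed in Section~\ref{Sec:Hard}, and the lower bound for randomized methods is proved in Section~\ref{Sec:Random}.
Section~\ref{Sec:Upper} gives a method that attains the bound, and Section~\ref{Sec:Conclusion} discusses what remains open.

\section{Complexity under pointwise conditioning}\label{Sec:Main}

Fix an initial guess $x_0$ with $F(x_0)<\infty$, and let $B(x,r)$ denote a closed ball.
We write
\[
K_0=\{x:F(x)\le F(x_0)\},\qquad \ell_F(x;y)=f(y)+\ip{\nabla f(y)}{x-y}+g(x).
\]

\begin{assumption}\label{Ass:smooth}
The diameter of $K_0$ is at most $D$, and $f$ is $(q,L)$-weakly smooth on $K=B(x_0,3D)$.
\end{assumption}
\begin{assumption}\label{Ass:convex}
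The function $f$ is $(p,\mu)$-uniformly convex on $K$.
\end{assumption}
\begin{assumption}\label{Ass:pointwise}
The function $f$ has pointwise condition number at most $\chi$ on $K$.
\end{assumption}

In upper bounds we take $0<\epsilon\le LD^q$ and set $\Lambda=\log_2(64LD^q/\epsilon)$.
The next statement is~\cite[Theorem~4.7]{Park}, applied with the indicator of $K$ added to $g$; see also~\cite{NN,RD}.

\begin{proposition}\label{Prop:known}
Under Assumptions~\ref{Ass:smooth} and~\ref{Ass:convex}, a deterministic method finds an $\epsilon$-solution with $O((1+\mathcal N)\Lambda)$ oracle calls.
\end{proposition}

We verify Assumption~\ref{Ass:pointwise} through the Hessian.

\begin{lemma}\label{Lem:four}
If $f$ is convex and $C^2$, and $\lambda_{\max}(\nabla^2f)\le\chi\lambda_{\min}(\nabla^2f)$ on $K$, then~\eqref{four} holds.
The converse is true in the interior of $K$.
\end{lemma}
\begin{proof}
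The right side of~\eqref{four} minus the left side equals
\[
\int_0^1\!\!\int_0^1\bigl(\ip{H_{s,t}v}{v}-\ip{H_{s,t}u}{u}\bigr)\,ds\,dt,
\qquad H_{s,t}=\nabla^2f\bigl(x-v+s(v+u)+t(v-u)\bigr).
\]
The integrand is nonnegative.
For the converse, scale $u$ and $v$ to zero.
\end{proof}

A \emph{randomized method} chooses each point $y_k\in X$ as a measurable function of a random seed and the previous oracle answers.
Its output is counted as its last point.

\begin{theorem}\label{Thm:lower}
There are absolute constants $C$ and $N_0$ with the following property.
For each $N\ge N_0$ there is a dimension $d$ such that, for every randomized method on $\R^d$, some $f\in C^\infty(\R^d)$ satisfies:
\begin{enumerate}
\item[(a)] $I\preceq\nabla^2f\preceq(N^2\log^CN)I$ and $\lambda_{\max}(\nabla^2f)\le(N^{5/3}\log^CN)\,\lambda_{\min}(\nabla^2f)$ at every point;
\item[(b)] $f(0)-\min f\le2$, and $\|\nabla f\|\le N^{1/2}\log^CN$ on $B(0,12)$;
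\item[(c)] with probability at least $0.9$, $f(y_k)-\min f>1/16$ for all $k\le N$.
\end{enumerate}
\end{theorem}

Rescaling this function determines the complexity for all $p$ and $q$.

\begin{theorem}\label{Thm:main}
Let $\mathcal B=\min\{\mathcal N,\chi^{3/5}\}$, and consider~\eqref{model} under Assumptions~\ref{Ass:smooth}--\ref{Ass:pointwise}.
\begin{enumerate}
\item[(i)] A deterministic method finds an $\epsilon$-solution with $O((1+\mathcal B)\Lambda^4)$ oracle calls.
\item[(ii)] There is an absolute constant $C'$ with the following property.
Let $\mathcal B\ge C'$ and $D=(\epsilon/\mu)^{1/p}/6$.
In a suitable dimension, every randomized method making at most $\mathcal B/\log^{C'}\mathcal B$ calls fails with probability at least $0.9$ on some problem with $g=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part~(i) combines Proposition~\ref{Prop:known} with Theorem~\ref{Thm:upper} below.

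For~(ii), take $x_0=0$, $\rho=D/4$, and the function $16\epsilon f(x/\rho)$, with $f$ from Theorem~\ref{Thm:lower}.
By strong convexity and~(b), the diameter of $K_0$ is at most $4\rho=D$.
For $x,y\in K$ put $s=\|x-y\|/\rho\le24$.
The linearization error is at least $8\epsilon s^2\ge\frac\mu p\|x-y\|^p$.
It is at most
\[
32\epsilon\min\{N^{1/2}s,N^2s^2\}\log^CN\le32\epsilon N^{\frac{3q-2}2}s^q\log^CN.
\]
On the other hand, $\frac Lq\|x-y\|^q=\epsilon\,\mathcal N^{\frac{3q-2}2}s^q/(q\,24^q)$.
Hence all three assumptions hold for $N=\max\{N_0,\lfloor\mathcal B/\log^{C'}\mathcal B\rfloor+1\}$ if $C'$ is large enough.
\end{proof}

For $p=q=2$ we obtain $\mathcal B=\min\{\kappa^{1/2},\chi^{3/5}\}$.
Thus, up to logarithms, pointwise conditioning improves on the classical accelerated rate exactly when $\chi<\kappa^{5/6}$.

\section{A hard function}\label{Sec:Hard}

In this section and the next, $N$ exceeds a large absolute constant, and
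\[
\delta=\frac1{N\log^9N},\qquad M=\lceil\log(1/\delta)\rceil.
\]
The letter $C$ denotes absolute constants, and $y\lesssim y'$ means $y\le M^Cy'$.

The function will be a smoothed average of the top $\delta$-fraction of a family of affine functions with Gaussian slopes.
If that fraction lies in a layer of thickness $t$, the largest curvature is about $1/(\delta t)$.
Its slopes must spread over a range of about $\delta/t$ in every direction, so the smallest curvature is at least about $\delta^2/t^3$.
After $\|x\|^2$ is added, the ratio is at most about $\delta^{-5/3}$ for every $t$.
We now make this precise.

\subsection{The space}

Let $\xi_0,\xi_1,\dots$ be independent standard normal variables.
Let $\Pi_i$ be the orthogonal projection onto the closed span of their Hermite polynomials of total degree $i$.
The following lemma is proved in Appendix~\ref{App}.

\begin{lemma}\label{Lem:multiplier}
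There are integers $I_n$ and numbers $\phi_n(i)\in[0,1]$, for $n\ge1$ and $i\ge0$, such that $\phi_n(0)=1$, $\phi_n(i)=0$ for $i>I_n$, and $\phi_n(i)\to1$ as $n\to\infty$.
Moreover, for each $2\le\nu<\infty$, the operators
\[
T_n=\sum_i\phi_n(i)\Pi_i,\qquad T_n^+=\sum_i\phi_n(i+1)\Pi_i
\]
are bounded on $L^\nu$ uniformly in $n$.
\end{lemma}

The index $n$ will be chosen in Section~\ref{Sec:Random}.
No estimate in the present section depends on it, and we write $T=T_n$.

Let $E_0=\{0\}$, and let $E_{k+1}$ consist of the polynomials of degree at most $I_n$ in $\xi_0,\dots,\xi_{\dim E_k}$.
These spaces are nested.
We equip $E=E_N$ with the inner product $\ip xy=\EE[xy]$.
Choose an orthonormal basis $e_1,e_2,\dots$ of $E$ whose first $\dim E_k$ elements span $E_k$ for every $k$, and define
\[
Wx=\sum_i\ip x{e_i}\xi_i,\qquad a(x)=\frac{\xi_0+Wx}M,\qquad b(x)=Tx.
\]
Thus $x\in E$ is itself a random variable, and it also indexes the Gaussian variable $Wx$.
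For a unit vector $u$, the covariance matrix of $(\xi_0+Wx,Wu)$ has determinant $1+\|x\|^2-\ip xu^2\ge1$.
Consequently,
\begin{equation}\label{density}
a(x)\text{ has density at most }M,\qquad (a(x),Wu/M)\text{ has density at most }M^2.
\end{equation}

\subsection{The function}

Let $\varrho$ be the probability density proportional to $\exp(-1/(1-u^2))$ on $(-1,1)$.
Set
\[
\psi(s)=\int(s+u)_+\varrho(u)\,du,\qquad \omega(s)=\psi(s)-s\psi'(s)=\int_{|s|}^\infty u\varrho(u)\,du.
\]
For $a,b\in\R$ and $t>0$, we define a smoothed hinge by
\[
\Psi(a,b,t)=r\psi(s),\qquad r=\sqrt{b^2+t^2},\qquad s=\frac{a-2b-t}r.
\]
Differentiation gives
\begin{equation}\label{first}
\Psi_a=\psi'(s),\qquad \Psi_b=-2\psi'(s)+\omega(s)\frac br,\qquad \Psi_t=-\psi'(s)+\omega(s)\frac tr.
\end{equation}
With $\dot r=(b\dot b+t\dot t)/r$, the second derivative in the direction $(\dot a,\dot b,\dot t)$ is
\begin{equation}\label{second}
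\frac{\varrho(s)}r(\dot a-2\dot b-\dot t-s\dot r)^2+\frac{\omega(s)}{r^3}(t\dot b-b\dot t)^2.
\end{equation}
In particular, $\Psi$ is convex.

\begin{lemma}\label{Lem:hinge}
Each derivative of $\Psi$ of positive order is bounded on $\{t\ge\delta^2\}$.
Moreover,
\begin{gather}
(a-2b-t)_+\le\Psi(a,b,t)\le(a-2b+|b|)_+,\label{sandwich}\\
0\le\omega\le\min\{\psi',\varrho\},\qquad \varrho\le CM^2\omega+\delta^3.\label{hazard}
\end{gather}
\end{lemma}
\begin{proof}
The function $\Psi$ is homogeneous of degree one, smooth for $r>0$, and locally linear where $|s|>1$.
This proves the first claim.
The bounds $s_+\le\psi(s)\le(s+1)_+$ give~\eqref{sandwich}.
The first part of~\eqref{hazard} holds because $\varrho$ is even and decreases on $[0,1]$.

If $\varrho(s)>\delta^3$, then $y:=1-|s|\ge1/(CM)$.
On $[|s|,|s|+y^2/2]$ we have $|(\log\varrho)'|\le8/y^2$, so $\varrho\ge e^{-4}\varrho(s)$ there.
Hence $\omega(s)\ge y^2\varrho(s)/C$.
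\end{proof}

We combine $J=4M^6$ hinges.
For $1\le j\le J$ put
\[
w_j=e^{-j/M^5},\qquad m_j=3j\delta,\qquad Z=\sum_jw_j(m_j+2\delta).
\]
Then $m_j+2\delta\le1/4$, $\delta\le Z\lesssim\delta$, and $\delta\sum_jw_j\le2Z/M^5$.
Let $\Upsilon$ be a smooth convex function on $(0,\infty)$ that vanishes on $[\delta^2,\infty)$ and tends to $+\infty$ at $0$.
Write $\operatorname{Ent}(t)=t\log t+(1-t)\log(1-t)$.
For $\beta_1>\dots>\beta_J$ and $t_1,\dots,t_{J-1}\in(0,1)$, with $t_J=\delta^2$ fixed, define
\begin{align*}
\Phi(x,\beta,t)={}&\sum_{j=1}^Jw_j\Bigl[\EE\Psi\bigl(a(x)-\beta_j,b(x),t_j\bigr)+(m_j+2\delta)\beta_j+m_jt_j\\
&\qquad\qquad+\delta\sqrt{1+\beta_j^2}+\frac\delta{4M}\operatorname{Ent}(t_j)\Bigr]+\sum_{j<J}\Upsilon(\beta_j-\beta_{j+1}),\\
h(x)={}&\frac1Z\min_{\beta,t}\Phi(x,\beta,t).
\end{align*}
Minimizing over a threshold to express a tail average is the device of Rockafellar and Uryasev~\cite{RU}.
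We use many ordered thresholds so that the smoothing widths can adapt to $x$ while each query still reveals an event of small probability.

The function $\Phi$ is smooth and jointly convex, and its Hessian in $(\beta,t)$ is positive definite.
It is coercive in $\beta$ by~\eqref{sandwich}.
The barrier $\Upsilon$ and the infinite slopes of $\operatorname{Ent}$ keep the minimizer in the interior.
More precisely, the minimizer lies in a compact subset of the domain that depends only on $N$ and a bound for $\|x\|$.
For $\beta$ this follows by comparison with a fixed point of the domain, and for $t$ from stationarity and $|\Psi_t|\le1$.
By the implicit function theorem, $h$ is a convex $C^\infty$ function.

\subsection{Estimates}

Fix $x$ and write $a=a(x)$, $b=b(x)$.
With $r$ and $s$ evaluated at $(a-\beta,b,t)$, let
\[
\pi(\beta,t)=\EE\psi'(s),\qquad \sigma(\beta,t)=\EE\Bigl[\omega(s)\frac tr\Bigr],\qquad \tau=\pi-\sigma=-\EE\Psi_t.
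\]
A subscript $j$ denotes evaluation at the minimizing pair $(\beta_j,t_j)$.
Define
\[
S=\max\{w_j/t_j:j<J,\ \sigma_j\ge\delta\},
\]
with $S=0$ if there is no such index.

\begin{lemma}\label{Lem:balance}
We have $t_j\ge\delta^2$ and $\pi_j\le M^7\delta$ for all $j$.
Moreover, $S\lesssim1/\delta$ and $\sum_jw_j/t_j\lesssim1+S$.
\end{lemma}
\begin{proof}
\emph{Step 1: regularity.}
If $|s|\le1$, then $|a-\beta|\le4r$.
By~\eqref{density},
\[
\EE[1_{|s|\le1}/r]\le\EE\min\{1/t,4/|a-\beta|\}\le CM\log(e/t).
\]
Since $|\Psi_{at}|+|\Psi_{tt}|\le C\varrho(s)/r$, we obtain
\begin{equation}\label{reg}
\sigma\le CMt\log(e/t),\qquad |\partial_\beta\tau|\le CM\log(e/t).
\end{equation}
In particular, $\sigma\ge\delta$ implies $t\gtrsim\delta$, so $S\lesssim1/\delta$.
By~\eqref{hazard}, we also have $t|\partial_t\sigma|+t|\partial_t\tau|\le CM^2(\sigma+\delta^3)$.
With $c_0=M^{-5/2}$, Gronwall's inequality gives
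\begin{equation}\label{gronwall}
\sigma(\beta,t)\le5\delta,\quad e^{-c_0}t\le t'\le t\quad\Longrightarrow\quad\tau(\beta,t')\le\tau(\beta,t)+\delta.
\end{equation}

\emph{Step 2: stationarity.}
Put $v(t)=\log\frac t{1-t}$ and $\tilde\tau=\tau-\frac\delta{4M}v$.
By convexity of $\Psi$, the function $\tilde\tau$ is strictly decreasing in $t$.
Stationarity in $t_j$ reads $\tilde\tau_j=m_j$ for $j<J$.
Thus the numbers
\[
\Delta_j=m_j+2\delta+\frac{\delta\beta_j}{\sqrt{1+\beta_j^2}}-\pi_j
\]
satisfy
\begin{equation}\label{force}
\delta\le\Delta_j+\sigma_j+\frac\delta{4M}v(t_j)\le3\delta,\quad j<J.
\end{equation}
Split $\{1,\dots,J\}$ into blocks by cutting after each $j$ with $\beta_j-\beta_{j+1}\ge\delta^2$.
In a block $\{i,\dots,k\}$, stationarity in $\beta$ and $\Upsilon'\le0$ give
\begin{equation}\label{partial}
\sum_{l=i}^jw_l\Delta_l\ge0\quad(i\le j\le k),\qquad\text{with equality for }j=k.
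\end{equation}
Hence $\Delta_k\le0$.

\emph{Step 3: the widths decrease along a block.}
If $k<J$, then~\eqref{force} shows that
\begin{equation}\label{last}
t_k\ge1/2\quad\text{or}\quad\sigma_k\ge\delta,
\end{equation}
so $t_k\ge\delta^2$.
If $k=J$, then $\pi_J\ge m_J+\delta$, and $\sigma_J\le\delta$ by~\eqref{reg}.
In both cases, $t_k\ge\delta^2$ and $\tilde\tau_k\ge m_k$.

We now proceed backward through the block.
If $t_{j+1}\ge\delta^2$, then~\eqref{reg} yields
\begin{equation}\label{next}
\tilde\tau(\beta_j,t_{j+1})\ge m_{j+1}-CM^2\delta^2>m_j+2\delta.
\end{equation}
Since $\tilde\tau_j=m_j$, it follows that $t_j>t_{j+1}$.
Therefore all $t_j$ are at least $\delta^2$.
Consequently $v(t_j)\ge-2M$, and $\Delta_j\le4\delta$ for $j<J$.

\emph{Step 4: blocks are short.}
Suppose that $i\le j<k$ and $\Delta_j>-\delta$.
By~\eqref{force}, $\sigma_j\le5\delta$ and $v(t_j)\le16M$.
Define $t'$ by $v(t')=v(t_j)-c_0$.
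Then $t'\ge e^{-c_0}t_j$, so~\eqref{gronwall} gives $\tilde\tau(\beta_j,t')\le m_j+2\delta$.
Comparison with~\eqref{next} shows that $v(t_{j+1})\le v(t_j)-c_0$.
Hence a block contains at most $18M/c_0+2\le M^4$ indices with $\Delta_j>-\delta$.

If a block had more than $M^5$ elements, the sum in~\eqref{partial} over its first $M^5$ elements would be at most
\[
w_i\delta\bigl(4M^4-e^{-1}(M^5-M^4)\bigr)<0.
\]
So each block has at most $M^5$ elements, and its weights differ by a factor of at most $e$.

Now~\eqref{partial} gives $-\Delta_j\le4eM^5\delta$, whence $\pi_j\le M^7\delta$.
In a block with $k<J$, Step~3 and~\eqref{last} give $w_j/t_j\le ew_k/t_k\le e\max\{2,S\}$.
In the final block, $w_j\le\delta^2\le t_j$.
Summation completes the proof.
\end{proof}

By stationarity, the gradient of $h$ is
\begin{equation}\label{gradient}
\nabla h(x)=\frac1MW^*\gamma(x)+P_ET\tilde\gamma(x),\qquad
(\gamma,\tilde\gamma)=\frac1Z\sum_jw_j\,(\Psi_a,\Psi_b)(a-\beta_j,b,t_j),
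\end{equation}
where $P_E$ is the orthogonal projection onto $E$.
Let $x^\circ\in E$ be the constant polynomial $1/2$.

\begin{proposition}\label{Prop:hard}
The following statements hold for every $x\in E$.
\begin{enumerate}
\item[(a)] Every eigenvalue $\lambda$ of $\nabla^2h(x)$ satisfies $\delta^2S^3\lesssim\lambda\lesssim(1+S)/\delta$.
Moreover, $\|\nabla h(x)\|\lesssim\delta^{-1/2}$.
\item[(b)] We have $h(0)\le\frac1{16}$, $h(x^\circ)\le-\frac7{16}$, and $h(x)\ge-2\|x\|-\frac1{32}$.
If $\PP(|Tx|\le\delta^2)\ge\frac34$, then $h(x)\ge-\frac1{32}$.
\item[(c)] There is an event $\mathcal C(x)$ of probability at most $1/(8N)$ with the following property.
At each sample point outside $\mathcal C(x)$ where $|Tx|\le\delta^2$, we have $\tilde\gamma(x')=0$ for all $x'$ near $x$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $\|u\|=1$, $\dot a=Wu/M$, and $\dot b=Tu$.
The number $Z\ip{\nabla^2h(x)u}u$ is the minimum, over $(\dot\beta,\dot t)$, of the second derivative of $\Phi$ in the direction $(u,\dot\beta,\dot t)$.
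Taking $\dot\beta=0$ and $\dot t=0$, we bound it by $C\sum_jw_j/t_j$ using~\eqref{second}.
This proves the upper bound.

For the lower bound we may assume $S>0$.
Choose $j$ attaining $S$, and drop the subscript from $\beta_j$ and $t_j$.
Let $\bar\omega=\omega(s)1_{r\le2M^7t}$.
Since $\EE\omega(s)\le\pi_j\le M^7\delta$ and $\sigma_j\ge\delta$, we have
\[
0\le\bar\omega\le1,\qquad \delta/2\le\EE\bar\omega\le M^7\delta.
\]
Where $\bar\omega>0$, we have $|a-\beta|\le8M^7t$ and
\[
(\dot a-\dot\beta)^2\lesssim(\dot a-\dot\beta-2\dot b-\dot t-s\dot r)^2+(\dot b-b\dot t/t)^2+\dot t^2.
\]
The first two squares are controlled by~\eqref{second}, and the third by $\operatorname{Ent}''(t)\ge1/t$.
All terms of $\Phi$ are convex, so its second derivative is
\[
\gtrsim\frac{w_j}t\,\EE\bigl[\bar\omega(\dot a-\dot\beta)^2\bigr].
\]
Put $y=\delta/(128M^9t)$.
By~\eqref{density}, the event $\{|a-\beta|\le8M^7t,\ |\dot a-\dot\beta|\le y\}$ has probability at most $\delta/4$.
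The last expectation is therefore at least $\delta y^2/4$.
Dividing by $Z$ gives $\lambda\gtrsim w_j\delta^2/t^3\ge\delta^2S^3$.

The gradient bound follows from~\eqref{gradient}, since $|\Psi_b|\le3\Psi_a$ and $\EE\Psi_a^2\le\pi_j$ for the $j$th hinge.

(b) Let $x$ be a constant $c\in\{0,1/2\}$.
Take $\beta_j=-c+\frac1{32}+(J-j)\delta^2$ and $t_j=\delta^2$.
By~\eqref{sandwich}, $\EE\Psi\le\EE(a-\frac1{32})_+\le e^{-M^2/C}\le\delta$.
Hence $h(x)\le-c+\frac1{16}$.

For the lower bounds, write $\bar m_j=m_j+2\delta\le1/4$.
By~\eqref{sandwich}, we always have
\[
\EE\Psi\ge-\bar m_j(\beta_j+t_j+2\|x\|).
\]
If $\PP(|b|\le\delta^2)\ge3/4$, then $\PP(a\ge0,\ |b|\le\delta^2)\ge\bar m_j$, and the same inequality holds with $\delta^2$ in place of $\|x\|$.
Substitution into $\Phi$ proves both claims, because $\delta\sum_jw_j\le2Z/M^5$.

(c) Take $\mathcal C(x)=\{|b|\le\delta^2,\ a\ge\beta_J-4\delta^2\}$.
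If $|b|\le\delta^2$ and $a\ge\beta_J+5\delta^2$, then $\psi'(s)=1$ for the last hinge.
Thus
\[
\PP(\mathcal C(x))\le\pi_J+9M\delta^2\le M^8\delta\le1/(8N).
\]
At the sample points in the statement, $a-\beta_j-2b+|b|<0$ for every $j$.
By~\eqref{sandwich}, all the hinges vanish near their arguments.
\end{proof}

\section{Lower bound for randomized methods}\label{Sec:Random}

Proposition~\ref{Prop:hard} suggests that $N$ gradients are concentrated on an event of probability $1/8$, which is too small to reduce $h$.
This concentration is only approximate.
With an exact oracle, a method could try to amplify the error by taking differences of nearby gradients, or by querying in random directions.
We first show that bounded amplification is harmless.
We then add a small random polynomial to the objective, which makes all amplification bounded.

Set $A=\delta^{-1/3}$ and $\bar h(x)=h(x)+(1-A/2)\|x\|^2$.

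\subsection{Bounded amplification}

\begin{definition}\label{Def:chain}
Let $R,\Gamma>0$, and let $B_R$ be the ball of radius $R$ about the origin in $\R^N$.
An \emph{$(R,\Gamma)$-chain} consists of $u_1,\dots,u_N\in E$ and $z^1,\dots,z^N\in B_R$ such that $z^k_l=0$ for $l\ge k$ and
\begin{equation}\label{chain}
u_k=\theta_k\Bigl(v_k-\sum_{l<k}\ip{v_k}{u_l}u_l\Bigr),\qquad
v_k=\mathcal D_k\Bigl[z\mapsto\nabla\bar h\Bigl(\sum_{l<k}z_lu_l\Bigr)\Bigr].
\end{equation}
Here $|\theta_k|\le\Gamma$, and $\mathcal D_k$ is a linear functional on $C^N(B_R)$, applied componentwise.
It has norm at most $\Gamma$ and annihilates every function that vanishes near $z^1,\dots,z^k$.
The \emph{points} of the chain are $x_k=\sum_{l<k}z_l^ku_l$.
\end{definition}

\begin{lemma}\label{Lem:chain}
Given $N$, $R$, and $\Gamma$, there is an index $n$ such that the points of every $(R,\Gamma)$-chain satisfy $h(x_k)\ge-1/32$.
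\end{lemma}
\begin{proof}
Take an arbitrary chain for each $n$.
It suffices to prove the inequality for these chains when $n$ is large.
Below, ``bounded'' means bounded uniformly in $n$, and limits are taken as $n\to\infty$.

Regard random variables as functions of $(\xi_0,\xi)\in\R\times E$, where $\xi=\sum_i\xi_ie_i$, so that $Wx=\ip\xi x$.
Suppose that $\|u_1\|,\dots,\|u_k\|$ are bounded.
Call a smooth random variable $Y$, depending on $n$, \emph{$k$-tame} if
\[
\nabla Y=\Bigl(Y_0,\ \sum_{l=1}^kY_lu_l\Bigr),
\]
where $Y,Y_0,\dots,Y_k$ are bounded in every $L^\nu$ with $\nu<\infty$.
Such a $Y$ is a function of $\xi_0,Wu_1,\dots,Wu_k$, and these variables are themselves $k$-tame.
Tameness is preserved by sums, products, and composition with a fixed smooth function whose derivatives are bounded.

Since $\nabla TY=T^+\nabla Y$, Lemma~\ref{Lem:multiplier} shows that $TY$ is $k$-tame whenever $Y$ is.
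The identity $\EE\|\nabla Y\|^2=\sum_ii\,\EE(\Pi_iY)^2$ and Gaussian integration by parts give
\begin{equation}\label{tame}
\EE(TY-Y)^2\le\sup_{i\ge1}\frac{(1-\phi_n(i))^2}i\,\EE\|\nabla Y\|^2\to0,
\qquad W^*Y=\sum_{l=1}^k(\EE Y_l)u_l.
\end{equation}

Let $\mathcal S_k=\bigcup_{i\le k}\mathcal C(x_i)$.
We claim that
\begin{equation}\label{induction}
u_k\in E_k,\qquad u_k\text{ is }(k-1)\text{-tame},\qquad u_k1_{\mathcal S_k^c}\to0\text{ in probability}.
\end{equation}
Assume this for all smaller indices, and put $x(z)=\sum_{l<k}z_lu_l$.
The variables $a(x(z))$ and $b(x(z))$ are affine in $z$, with $(k-1)$-tame coefficients.

For $z\in B_R$, the minimizer $(\beta,t)$ stays in a fixed compact set.
At the minimizer, the terms $\sqrt{1+\beta_j^2}$ and $\operatorname{Ent}(t_j)$ bound the Hessian in $(\beta,t)$ from below.
Every derivative of $\Phi(x(z),\beta,t)$ is bounded there, by Lemma~\ref{Lem:hinge} and the moment bounds.
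Implicit differentiation shows that every $z$-derivative of the minimizer is bounded.

It follows that each $z$-derivative of $\gamma(x(z))$ and $\tilde\gamma(x(z))$ is a finite sum, with bounded coefficients, of derivatives of $\Psi$ multiplied by monomials in the $Wu_l$ and $Tu_l$.
These expressions are $(k-1)$-tame.
They and their gradient coefficients are dominated, for all $z\in B_R$ at once, by variables bounded in every $L^\nu$.
Therefore
\[
Y=\mathcal D_k[\gamma(x(\cdot))],\qquad \tilde Y=\mathcal D_k[\tilde\gamma(x(\cdot))]
\]
are $(k-1)$-tame.
As $u_1,\dots,u_{k-1}\in E_{k-1}$, the variable $\tilde Y$ depends only on $\xi_0,\dots,\xi_{\dim E_{k-1}}$.
Hence $T\tilde Y\in E_k$.
By~\eqref{gradient},~\eqref{chain}, and~\eqref{tame}, first $v_k$ and then $u_k$ is a linear combination of $T\tilde Y,u_1,\dots,u_{k-1}$ with bounded coefficients.
This proves the first two assertions of~\eqref{induction}.

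By the induction hypothesis and~\eqref{tame}, $(Tx_i)1_{\mathcal S_k^c}\to0$ in probability for $i\le k$.
Outside $\mathcal S_k$ and an event of probability $o(1)$, we thus have $|Tx_i|\le\delta^2$ for all $i\le k$.
At those sample points, Proposition~\ref{Prop:hard}(c) shows that $\tilde\gamma(x(\cdot))$ vanishes near $z^1,\dots,z^k$, so $\tilde Y=0$.
Together with~\eqref{tame}, this proves the last assertion of~\eqref{induction}.

Finally, $\PP(\mathcal S_N)\le1/8$, so $\PP(|Tx_k|\le\delta^2)\ge7/8-o(1)$ for all $k$.
Proposition~\ref{Prop:hard}(b) completes the proof.
\end{proof}

\subsection{Random embedding}

From now on, probabilities refer to the following independent random objects.
Let $U\colon E\to\R^d$ be a matrix with independent centered normal entries of variance $1/d$.
For $1\le l\le N$, let $G_l$ be a tensor of order $l$ on $\R^d$ with independent standard normal entries.
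Define
\begin{equation}\label{embedded}
f(y)=\frac A2\|y\|^2+\vartheta(y)\bigl(\bar h(U^\top y)+\eta G(y)\bigr),\qquad
G(y)=\sum_{l=1}^N\frac{\ip{G_l}{y^{\otimes l}}}{\sqrt{ld}}.
\end{equation}
Here $0\le\vartheta\le1$ is a smooth cutoff, equal to $1$ on $B(0,12)$ and to $0$ outside $B(0,R)$.
Taking a fixed function of $\log(\|y\|/12)/\log(R/12)$, we arrange that
\begin{equation}\label{cutoff}
\|y\|\,\|\nabla\vartheta(y)\|+\|y\|^2\|\nabla^2\vartheta(y)\|\le C/\log(R/12).
\end{equation}

\begin{lemma}\label{Lem:class}
One can choose $R$ and $\eta>0$, depending only on $N$, so that the following holds for each $n$.
With probability tending to one as $d\to\infty$, the function $f$ satisfies Theorem~\ref{Thm:lower}(a) and~(b), and
\begin{equation}\label{values}
\min f\le-\tfrac3{16}+\tfrac1{50},\qquad f(y)\ge\min\{0,h(U^\top y)+\|U^\top y\|^2\}-\tfrac1{50}\quad\text{for all }y.
\end{equation}
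\end{lemma}
\begin{proof}
Distinguishing $S\le\delta^{-2/3}$ from $S>\delta^{-2/3}$ gives
\[
\frac{(1+S)/\delta}{1+\delta^2S^3}\le2\delta^{-5/3}.
\]
By Proposition~\ref{Prop:hard}(a) and $S\lesssim1/\delta$, the eigenvalues of $\nabla^2h(x)+2I$ are at least $2$, are $\lesssim\delta^{-2}$, and have ratios $\lesssim\delta^{-5/3}$.
These three properties persist if $A$ is added to the list of eigenvalues.

As $d\to\infty$, $U^\top U\to I$ in probability.
Thus $AI+U\nabla^2\bar h(x)U^\top$ is, uniformly in $x$, within $o(1)$ of a matrix whose eigenvalues form that list.
Taking a convex combination with $AI$ does not enlarge their range.

The quantities $|\bar h(0)|$, $\|\nabla\bar h(0)\|$, and $\sup\|\nabla^2\bar h\|$ are bounded in terms of $N$.
By~\eqref{cutoff}, we can choose $R$ so that the terms of $\nabla^2(\vartheta\cdot\bar h\circ U^\top)$ containing derivatives of $\vartheta$ have total norm at most $1/2$.
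A standard net argument bounds the norm of $G_l$ as a multilinear form by $C_N\sqrt d$, with probability tending to one.
We can therefore choose $\eta$ so that $\eta\vartheta G$ and its first two derivatives have norm at most $1/100$.
The total perturbation of the Hessian is less than $1$, which proves~(a).

Next, we write
\[
f(y)=(1-\vartheta)\tfrac A2\|y\|^2+\vartheta\Bigl[h(U^\top y)+\|U^\top y\|^2+\tfrac A2\bigl(\|y\|^2-\|U^\top y\|^2\bigr)\Bigr]+\eta\vartheta G(y).
\]
On $B(0,R)$ we have $\|y\|^2-\|U^\top y\|^2\ge-o(1)$, which gives the second inequality in~\eqref{values}.
Evaluation at $Ux^\circ$ gives the first.
Part~(b) now follows from Proposition~\ref{Prop:hard}(a),~(b), and $A\le\delta^{-1/2}$.
\end{proof}

We use Kergin interpolation~\cite{Kergin,MicchelliMilman} in the following form.
Given $k\le N$ points in a ball of radius $R$ about the origin in $\R^{2N}$ and a $C^N$ function $\varphi$ on that ball, there is a polynomial of degree less than $k$ that agrees with $\varphi$ at these points.
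Its coefficients are bounded by $C_{N,R}\|\varphi\|_{C^N}$, however close the points are.
With $\Theta(y)=(y^{\otimes l})_{0\le l<N}$, it follows that
\begin{equation}\label{kergin}
\Bigl|\sum_{i\le k}c_i\varphi(y_i)\Bigr|\le\Gamma\,\|\varphi\|_{C^N}\Bigl\|\sum_{i\le k}c_i\Theta(y_i)\Bigr\|
\end{equation}
for some $\Gamma=\Gamma(N,R)$.
Enlarge $\Gamma$ so that $\Gamma\ge2/\eta$, and fix $n$ by Lemma~\ref{Lem:chain}.
The parameters have thus been chosen in the order $N,R,\eta,\Gamma,n$, and only $d$ remains free.

The next proof conditions a Gaussian vector on adaptive linear observations, as in~\cite{Bolthausen,SER}.

\begin{lemma}\label{Lem:transfer}
Let a deterministic method query distinct points $y_1,\dots,y_N\in B(0,R)$ on the function~\eqref{embedded}.
The probability that $h(U^\top y_k)\ge-1/16$ for all $k$ tends to one as $d\to\infty$, uniformly over such methods.
\end{lemma}
\begin{proof}
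At $y_k$, we let the oracle reveal first $U^\top y_k$, and then
\[
G(y_k)\qquad\text{and}\qquad g_k=U\nabla\bar h(U^\top y_k)+\eta\nabla G(y_k).
\]
These data determine $f(y_k)$ and $\nabla f(y_k)$.
Given the earlier observations, each new one is linear in $(U,G)$.
By induction, the conditional law of $(U,G)$ is its original Gaussian law conditioned on the affine subspace of data consistent with the observations.

The vectors $\Theta(y_1),\dots,\Theta(y_N)$ are linearly independent, because polynomials of degree less than $N$ interpolate arbitrary values at $N$ distinct points.
Gram--Schmidt orthogonalization gives orthonormal vectors $\sum_{i\le k}c_{ki}\Theta(y_i)$ with $c_{kk}>0$.

We also build orthonormal vectors $r_1,s_1,\dots,r_N,s_N$ in $\R^d$.
Choose $r_k$, as a function of the first $k-1$ answers, so that
\[
y_k\in V_k:=\operatorname{span}\{r_1,s_1,\dots,s_{k-1},r_k\}.
\]
Let $Q_k$ be the orthogonal projection onto $V_k^\perp$, and put $s_k=Q_kg_k/\|Q_kg_k\|$.
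Since $Q_kg_i=0$ for $i<k$, we have
\begin{equation}\label{newdirection}
c_{kk}Q_kg_k=Q_kUv_k+\eta\zeta_k,
\end{equation}
where
\[
v_k=\sum_{i\le k}c_{ki}\nabla\bar h(U^\top y_i),\qquad \zeta_k=Q_k\sum_{i\le k}c_{ki}\nabla G(y_i).
\]

\emph{The direction $r_k$ is nearly orthogonal to the range of $U$.}
Condition on the first $k-1$ answers.
The reflection $O$ across $r_k^\perp$ fixes all earlier $y_i$ and $g_i$.
The map $(U,G)\mapsto(OU,G\circ O)$ is an isometry of the Gaussian data, and it preserves the consistent affine subspace.
It reverses the sign of $U^\top r_k$, so this vector has conditional mean zero.
Gaussian conditioning does not increase variances.
Hence the mean of $\|U^\top r_k\|^2$ is at most $(\dim E)/d$.

\emph{The vector $\zeta_k$ is fresh noise.}
Condition on $U$ as well.
Then $G$ is conditioned only on $G(y_j)$ and $\nabla G(y_j)$ for $j<k$.
The covariance of $G(y)$ and $G(y')$ is $d^{-1}\sum_{l\le N}\ip y{y'}^l/l$.
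For $r\perp y'$, differentiation gives
\[
\operatorname{Cov}\bigl(\ip{\nabla G(y)}r,G(y')\bigr)=0,\qquad
\operatorname{Cov}\bigl(\ip{\nabla G(y)}r,\nabla G(y')\bigr)=\frac{\ip{\Theta(y)}{\Theta(y')}}d\,r.
\]
By the choice of the $c_{ki}$, the vector $\zeta_k$ is uncorrelated with the conditioned quantities.
Its conditional law is therefore centered normal with covariance $Q_k/d$, while $Q_kUv_k$ is fixed by the conditioning.
In particular, $s_k$ is almost surely well defined.

We conclude that, uniformly over the methods,
\begin{equation}\label{errors}
U^\top U\to I,\qquad U^\top r_k\to0,\qquad U^\top\zeta_k\to0
\end{equation}
in probability.
Moreover, $\theta_k:=\|Q_kUv_k+\eta\zeta_k\|^{-1}\le2/\eta$ with probability tending to one.

\emph{Passage to a chain.}
Suppose that the lemma is false.
Then there are dimensions $d\to\infty$, methods, and realizations for which~\eqref{errors} holds, all $\theta_k\le2/\eta$, and $\min_kh(U^\top y_k)<-1/16$.
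Let $(z^k,\tilde z^k)\in\R^{2N}$ be the coordinates of $y_k$ along the $s_l$ and the $r_l$.
Then $z^k_l=0$ for $l\ge k$.
By~\eqref{kergin}, the functionals $\varphi\mapsto\sum_ic_{ki}\varphi(z^i)$ have norm at most $\Gamma$ on $C^N(B_R)$.

Pass to a subsequence along which $z^k$ and $\theta_k$ converge, $U^\top s_k\to u_k$, and these functionals converge weak-$*$ to functionals $\mathcal D_k$.
Each $\mathcal D_k$ annihilates functions vanishing near the limits of $z^1,\dots,z^k$.
Since $\bar h$ is now a fixed smooth function,
\[
\nabla\bar h\Bigl(\sum_{l<k}z_lU^\top s_l+\sum_{l\le k}\tilde z_lU^\top r_l\Bigr)\longrightarrow\nabla\bar h\Bigl(\sum_{l<k}z_lu_l\Bigr)
\]
in $C^N$ as a function of $(z,\tilde z)$ on the ball of radius $R$.
By~\eqref{kergin}, $v_k$ converges to the vector with the same name in~\eqref{chain}.
Finally,~\eqref{newdirection} and~\eqref{errors} give
\[
U^\top s_k=\theta_k\bigl(U^\top Q_kUv_k+\eta U^\top\zeta_k\bigr),\qquad U^\top Q_kU\to I-\sum_{l<k}u_lu_l^\top.
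\]
The limit is thus an $(R,\Gamma)$-chain whose points are $\lim U^\top y_k$.
This contradicts Lemma~\ref{Lem:chain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:lower}]
Fix the seed of the method.
Outside $B(0,R)$, the function $f=\frac A2\|\cdot\|^2$ is known and nonnegative.
We may therefore simulate such queries, and repeated queries, while querying unused points of $B(0,R)$ in their place.

Take $d$ large, independently of the method and the seed.
By Lemmas~\ref{Lem:class} and~\ref{Lem:transfer}, with probability at least $0.9$ over $(U,G)$, statements~(a) and~(b) hold and
\[
f(y_k)-\min f\ge\tfrac18-\tfrac1{25}>\tfrac1{16},\quad k\le N.
\]
Averaging over the seed and applying Fubini's theorem yields a single realization of $f$ with the required properties.
\end{proof}

\section{A method attaining the bound}\label{Sec:Upper}

To show that the exponent $3/5$ is sharp, we modify the accelerated level method of~\cite{Lan,CLOZ}.
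The modified method keeps a row of points and updates each point from its two neighbors.
The notation of Sections~\ref{Sec:Hard} and~\ref{Sec:Random} is no longer in force.

\begin{lemma}\label{Lem:step}
Let $\theta>0$, $m=(x_-+x_+)/2$, $u=\theta(z'-z)$, and
\begin{equation}\label{step}
y=\frac{m+\theta z}{1+\theta},\qquad x'=\frac{x_-+x_++\theta z'}{2+\theta}.
\end{equation}
Under Assumption~\ref{Ass:pointwise}, if $x_\pm,m\pm u\in K$ and $2\sqrt\chi\|u\|\le\|x_+-x_-\|$, then
\[
(2+\theta)F(x')\le F(x_-)+F(x_+)+\theta\ell_F(z';y).
\]
\end{lemma}
\begin{proof}
Since $(2+\theta)x'=(m+u)+(1+\theta)y$, convexity and~\eqref{four} give
\[
(2+\theta)f(x')\le f(x_-)+f(x_+)-f(m-u)+(1+\theta)f(y).
\]
Let $l$ be the linearization of $f$ at $y$.
As $(1+\theta)y=(m-u)+\theta z'$, we have $(1+\theta)f(y)\le f(m-u)+\theta l(z')$.
It remains to add Jensen's inequality for $g$ at $x'$.
\end{proof}

Given $\hat x\in K_0$ and a target decrease $\eta>\epsilon/2$, define
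\[
C(y)=\{x:\ell_F(x;y)\le F(\hat x)-\eta\},\qquad H(w)=\{x:\ip{x-w}{w-\hat x}\ge0\}.
\]
Let $P(Q)$ be the point of a closed convex set $Q$ nearest to $\hat x$.
The projections below require no oracle calls beyond those defining $C(y)$.
Set
\[
\theta=\chi^{-2/5},\qquad n=\lceil\Lambda\theta^{-1/2}\rceil,\qquad \bar k=\lceil2\Lambda/\theta\rceil,\qquad \alpha=\chi^{-1/10}/(4n).
\]

\begin{algorithm}[Energy reduction]\label{Alg}
Whenever a set $Q$ to be projected on misses $B(\hat x,D)$, stop and report that $F(\hat x)-F(x^*)<\eta$.
\begin{enumerate}
\item Set $w=P(C(\hat x))$.
If $F(w)\le F(\hat x)-\eta/2$, return $w$.
\item Start a stage.
Set $\bar w=w$, $r=\|\bar w-\hat x\|$, and $v=(\bar w-\hat x)/r$.
For $0\le j\le2n$, set $t_j=jr/(2n)$ and $x_j^0=\hat x+t_jv$.
The end points $x_0^k=\hat x$ and $x_{2n}^k=\bar w$ stay fixed.
\item For $k=0,\dots,\bar k-1$ and $j=1,\dots,2n-1$, put $x_\pm=x_{j\pm1}^k$ and do the following.
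\begin{enumerate}
\item Set $\tau=t_j/\ip{w-\hat x}v$ and $z=\hat x+\tau(w-\hat x)$.
Query the point $y$ in~\eqref{step}.
\item Set $w'=P(H(\bar w)\cap H(w)\cap C(y))$ and $z'=\hat x+\tau(w'-\hat x)$.
Call the step \emph{long} if $\|w'-w\|>\alpha r$.
Replace $w$ by $w'$.
\item If $\|w-\hat x\|>2r$, go to Step~2.
Otherwise, if the step is long, go back to~(a).
If it is not, let $x_j^{k+1}$ be the point $x'$ in~\eqref{step}.
\end{enumerate}
\item Return $x_n^{\bar k}$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{Lem:reduction}
Under Assumptions~\ref{Ass:smooth} and~\ref{Ass:pointwise}, Algorithm~\ref{Alg} makes $O(\chi^{3/5}\Lambda^3)$ oracle calls.
It either makes a correct report or returns a point of energy at most $F(\hat x)-\eta/8$.
\end{lemma}
\begin{proof}
By induction, every $C(y)$ and $H(w)$ contains $\{F\le F(\hat x)-\eta\}$.
This set lies in $K_0\subset B(\hat x,D)$, so any report is correct.
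All the points generated lie in $B(\hat x,D)$.

If Step~1 does not terminate the algorithm, weak smoothness gives $Lr^q>\eta/2$ in the first stage.
Since $r$ more than doubles from one stage to the next and $r\le D$, there are at most $\Lambda$ stages.
As $w'\in H(w)$, we have
\[
\|w'-\hat x\|^2\ge\|w-\hat x\|^2+\|w'-w\|^2.
\]
A stage therefore has at most $3/\alpha^2+1$ long steps and $2n\bar k$ other steps.
Both numbers are $O(\chi^{3/5}\Lambda^2)$.

Now consider a completed stage.
Here $r\le\ip{w-\hat x}v\le2r$, so $j/(4n)\le\tau\le1$.
In a step that is not long, $\|z'-z\|\le\alpha r$ and $\ip{z-\hat x}v=t_j$.
Induction using~\eqref{step} gives $|\ip{x_j^k-\hat x}v-t_j|\le\alpha r$.
Hence
\[
\|x_+-x_-\|\ge r/n-2\alpha r\ge r/(2n)=2\sqrt\chi\,\theta\alpha r.
\]
In particular $\|u\|\le D$, so $m\pm u\in K$ and Lemma~\ref{Lem:step} applies.
By convexity, $\ell_F(z';y)\le F(\hat x)-\tau\eta$.
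The numbers $e_j^k=F(x_j^k)-F(\hat x)+\eta j/(4n)$ thus satisfy
\[
(2+\theta)e_j^{k+1}\le e_{j-1}^k+e_{j+1}^k,\quad 0<j<2n.
\]

Since $\bar w\in C(y)$ for some $y$ with $\|\bar w-y\|\le2D$, weak smoothness gives $F(\bar w)\le F(\hat x)-\eta+2LD^q$.
Therefore $e_j^0\le2LD^q$, $e_{2n}^k\le2LD^q$, and $e_0^k=0$.
The number $\zeta=1+\sqrt\theta$ satisfies $\zeta+1/\zeta\le2+\theta$, so induction yields
\[
e_j^k\le2LD^q\bigl((1+\theta/2)^{-k}+\zeta^{j-2n}\bigr).
\]
Using $1+s\ge2^s$ on $[0,1]$, we obtain $e_n^{\bar k}\le4LD^q2^{-\Lambda}\le\eta/8$.
Hence $F(x_n^{\bar k})\le F(\hat x)-\eta/8$.
\end{proof}

\begin{theorem}\label{Thm:upper}
Under Assumptions~\ref{Ass:smooth} and~\ref{Ass:pointwise}, a deterministic method finds an $\epsilon$-solution of~\eqref{model} with $O(\chi^{3/5}\Lambda^4)$ oracle calls.
\end{theorem}
\begin{proof}
A minimizer of $\ell_F(\cdot;x_0)$ on $B(x_0,D)$ has energy error at most $LD^q$.
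Let $\hat x$ be the better of this point and $x_0$, and set $\eta=LD^q/2$.
While $2\eta>\epsilon$, run Algorithm~\ref{Alg}.
Replace $\hat x$ if it returns a point, and halve $\eta$ if it makes a report.

The inequality $F(\hat x)-F(x^*)\le2\eta$ is maintained.
Hence each value of $\eta$ is used at most $17$ times, and at most $\Lambda$ values occur.
Lemma~\ref{Lem:reduction} gives the result.
\end{proof}

\section{Conclusion}\label{Sec:Conclusion}

We determined, up to logarithmic factors, the randomized oracle complexity of uniformly convex and weakly smooth problems with pointwise condition number at most $\chi$.
It is $\min\{\mathcal N,\chi^{3/5}\}$.
For fixed $\chi$, the power of $1/\epsilon$ in~\eqref{NN} is replaced by a power of $\log(1/\epsilon)$.
The exponent of $\chi$, however, is strictly larger than for quadratics, and randomization does not reduce it.

Several questions remain.
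The logarithmic factors in the two bounds do not match, and the lower bound is proved only for $D$ of order $(\epsilon/\mu)^{1/p}$.
The dimension in Theorem~\ref{Thm:lower} comes from a compactness argument, and we do not know whether a dimension polynomial in $\chi$ suffices.
Finally, the finite element $s$-Laplacian energy does not inherit the small pointwise condition number of its density, because the weight $|\nabla u|^{s-2}$ varies over the domain.
The complexity of such sums, whose terms are pointwise well conditioned on different subspaces, is left open.

\appendix
\section{Hermite multipliers}\label{App}

We use two published results on the number operator $\mathcal L=\sum_ii\,\Pi_i$.
First, hypercontractivity gives $\|\Pi_i\|_{L^\nu\to L^\nu}\le(\nu-1)^{i/2}$ for $\nu\ge2$~\cite[Theorem~5.10]{Janson}.
Second, $e^{-t\mathcal L}$ is a symmetric Markov semigroup, so Cowling's multiplier theorem~\cite{Cowling} applies.
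It states that, if $\pi|1/\nu-1/2|<\alpha<\pi/2$ and $\varphi$ is bounded and holomorphic in the sector $|\arg z|<\alpha$, then
\[
\|\varphi(\mathcal L)\|_{L^\nu\to L^\nu}\le C_{\nu,\alpha}\bigl(\sup|\varphi|+|\varphi(0)|\bigr).
\]

\begin{proof}[Proof of Lemma~\ref{Lem:multiplier}]
Let $\varphi_n(z)=\exp(-z\log(1+z)/n)$.
In the sector above,
\[
\operatorname{Re}\bigl(z\log(1+z)\bigr)\ge|z|\bigl(\cos\alpha\,\log|1+z|-\pi/2\bigr),
\]
and the right side is bounded below.
Thus $\varphi_n(z)$ and $\varphi_n(z+1)$ are bounded there uniformly in $n$.
By Cowling's theorem, $\varphi_n(\mathcal L)$ and $\varphi_n(\mathcal L+1)$ are uniformly bounded on $L^\nu$.

The sequence $\varphi_n(i)$ decreases in $i$ faster than any exponential.
Choose $I_n\ge n$ with $\sum_{i\ge I_n}\varphi_n(i)n^i\le1$, and set $\phi_n(i)=\varphi_n(i)1_{i\le I_n}$.
For $n\ge\nu$, hypercontractivity shows that this truncation changes each of the two operators by at most $1$ in norm.
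Each of the finitely many remaining operators is a finite sum of bounded projections.
The other assertions follow from the definition of $\phi_n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bolthausen} Bolthausen, E.: An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. Comm. Math. Phys. \textbf{325}, 333--366 (2014)

\bibitem{CDHS} Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. \textbf{184}, 71--120 (2020)

\bibitem{CLOZ} Chen, Y., Lan, G., Ouyang, Y., Zhang, W.: Fast bundle-level type methods for unconstrained and ball-constrained convex optimization. arXiv:1412.2128 (2014)

\bibitem{Cowling} Cowling, M.G.: Harmonic analysis on semigroups. Ann. of Math. \textbf{117}, 267--283 (1983)

\bibitem{Goffin} Goffin, J.-L.: On convergence rates of subgradient optimization methods. Math. Program. \textbf{13}, 329--347 (1977)

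\bibitem{GM} Guarnotta, U., Mosconi, S.: A general notion of uniform ellipticity and the regularity of the stress field for elliptic equations in divergence form. Anal. PDE \textbf{16}, 1955--1988 (2023)

\bibitem{Janson} Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press (1997)

\bibitem{JTZ} Jiang, L., Tang, K., Zhang, Z.: Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878 (2026)

\bibitem{Kergin} Kergin, P.: A natural interpolation of $C^K$ functions. J. Approx. Theory \textbf{29}, 278--293 (1980)

\bibitem{KM} Kovalev, L.V., Maldonado, D.: Mappings with convex potentials and the quasiconformal Jacobian problem. Illinois J. Math. \textbf{49}, 1039--1060 (2005)

\bibitem{Lan} Lan, G.: Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program. \textbf{149}, 1--45 (2015)

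\bibitem{MM} Malitsky, Y., Mishchenko, K.: Adaptive gradient descent without descent. arXiv:1910.09529 (2019)

\bibitem{MicchelliMilman} Micchelli, C.A., Milman, P.: A formula for Kergin interpolation in $\R^k$. J. Approx. Theory \textbf{29}, 294--296 (1980)

\bibitem{Mishkin} Mishkin, A., Khaled, A., Wang, Y., Defazio, A., Gower, R.M.: Directional smoothness and gradient methods: convergence and adaptivity. arXiv:2403.04081 (2024)

\bibitem{NN} Nemirovskii, A.S., Nesterov, Y.E.: Optimal methods of smooth convex minimization. USSR Comput. Math. Math. Phys. \textbf{25}, 21--30 (1985)

\bibitem{Nesterov} Nesterov, Y.: Universal gradient methods for convex optimization problems. Math. Program. \textbf{152}, 381--404 (2015)

\bibitem{Park} Park, J.: Fast gradient methods for uniformly convex and weakly smooth problems. arXiv:2103.12349 (2021)

\bibitem{RU} Rockafellar, R.T., Uryasev, S.: Optimization of conditional value-at-risk. J. Risk \textbf{2}, 21--41 (2000)

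\bibitem{RD} Roulet, V., d'Aspremont, A.: Sharpness, restart, and acceleration. SIAM J. Optim. \textbf{30}, 262--289 (2020)

\bibitem{Simchowitz} Simchowitz, M.: On the randomized complexity of minimizing a convex quadratic function. arXiv:1807.09386 (2018)

\bibitem{SER} Simchowitz, M., El Alaoui, A., Recht, B.: Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In: Proceedings of STOC (2018)

\bibitem{WS} Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)

\bibitem{ZG} Zoll, A., Grimmer, B.: Inexactly smooth performance estimation and new optimized gradient methods. arXiv:2606.01505 (2026)

\end{thebibliography}
\end{document}
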